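\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\setcitestyle{authoryear}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rd}{\mathrm{rd}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\title{The Price of Context in Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contextual model of Heuser and Kesselheim, a value is a known function of an observed context and a hidden random weight vector. A policy for a new context has to be learned from samples taken in other contexts. We characterize the sample complexity of this task for every stochastic optimization problem with bounded rewards. For weights of $d$ bits it is $d$ times a context-free quantity, which compares the number of samples a prior requires with the information that one sample carries. The characterization is tight up to logarithmic factors in the sample size and the accuracy and, when there are several distributions, a problem-dependent constant. We also show that the guarantee of any algorithm for i.i.d.\ samples transfers to contextual samples. For $n$ distributions with real weights in $[0,1]^d$, this gives the optimal number of samples per distribution: $\tilde\Theta(n^2d/(\epsilon^4\delta))$ for Single-item Revenue Maximization and Pandora's Box, and $\tilde\Theta(nd/(\epsilon^4\delta))$ for Optimal Stopping.
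\end{abstract}

\section{Introduction}

Algorithms for pricing, search and online allocation need information about the distributions they face, and this information usually comes from past observations. For many problems we now know how many observations are required, provided that all of them come from the distributions of interest. Real data is collected under changing circumstances, and today's circumstances may never have occurred before.

\citet{HK} model this by contextual value distributions. A value is $f(v,x)$, where $f$ is known, the context $x$ is observed, and the weight vector $v$ is drawn afresh from an unknown distribution and stays hidden. They learn the value distribution of a new context in L\'evy distance and derive polynomial sample bounds for problems that are strongly monotone and stable.

Their work gives no lower bounds, and it leaves open whether monotonicity and stability matter. Its approach also requires learning the distribution, whereas many sample-based algorithms work with far too few samples for that. This leads to the question:
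\begin{quote}
Given an arbitrary stochastic optimization problem, what does it cost that the samples come from other contexts?
\end{quote}

We show that one quantity, defined without reference to contexts or weights, answers this question for all problems. In particular, every problem that can be learned from polynomially many i.i.d.\ samples can be learned from polynomially many contextual samples, when the weights have polynomially many bits.

\subsection{A Motivating Problem: Choosing Between Two Prices}

Suppose a buyer has value $1$ with probability $\frac12\pm\epsilon$ and value $\frac12$ otherwise. The sign determines the better price, and finding it takes about $1/\epsilon^2$ samples. A single value carries only about $\epsilon^2$ bits of information about the sign. A random weight vector of $d$ bits therefore has room to produce such values in about $d/\epsilon^2$ contexts, with an independent sign in each. The learner must solve these contexts one by one, which takes $d/\epsilon^4$ samples.

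The same construction can be attempted for any problem. If a prior requires $k$ samples and one sample carries information $\iota$ about it, we expect a lower bound of $dk/\iota$. General contextual instances look much more complicated, since their contexts can be related in arbitrary ways. Our main theorem says that they are essentially never harder.

\subsection{Main Results and Techniques}

We define the \emph{price of context} $\Gamma(\epsilon)$ of a problem. Roughly, it is the largest ratio $k/\iota$ among priors on which $k$ samples leave regret noticeably above $\epsilon$. Theorem~\ref{thm:main} shows that, for $n$ distributions with weights of $d$ bits on average, the total number $N(\epsilon,d)$ of contextual samples needed for expected regret $\epsilon$ satisfies
\[
\Omega\big(d\,\Gamma(4\epsilon)\big)\;\le\;N(\epsilon,d)\;\le\;\tilde O\Big(d\,\Gamma(\epsilon')+\frac{dn(n-1)}{\epsilon^2}\Big).
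\]
Here $\epsilon'$ is $\epsilon$ divided by a logarithmic factor, and the lower bound needs $d$ to be at least polylogarithmic. The second term vanishes for $n=1$. For every nontrivial problem and small $\epsilon$, it is at most a problem-dependent constant times the first (Lemma~\ref{lem:additive}). We assume no monotonicity, stability or convexity, and values need not be numbers.

The main idea of the upper bound is to give the learner advice and then take it away gradually. The advice consists of $k$ weight vectors. These can be evaluated in any context, yet they have only about $kd$ bits. After reading a batch of samples, the advice therefore says little about a fresh value. By the definition of $\Gamma$, half as many weight vectors, drawn from the posterior mean, are then almost as useful. After logarithmically many such halvings no advice is left. For the lower bound we pack independent copies of a hard prior into one weight distribution with a random codebook.

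Removing all advice in one step gives a transfer theorem (Theorem~\ref{thm:transfer}). Whatever expected reward an algorithm obtains from $k$ i.i.d.\ samples per distribution can be obtained, up to $\epsilon$, from $O(nd(k+1)/\epsilon^2)$ contextual samples per distribution. This includes approximation guarantees such as single-sample prophet inequalities.

Finally, we settle the three problems of \citet{HK} in their original model, with real weights and a convex, $\xi$-Lipschitz function $f$ (Theorem~\ref{thm:apps}). The table lists samples per distribution for values in $[0,1]$, total error $\epsilon$ and total failure probability $\delta$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Problem & \citet{HK} & This paper\\
\midrule
Single-item Revenue Maximization & $O(n^{18}d\xi^2/(\epsilon^{16}\delta^2))$ & $\tilde\Theta(n^2d/(\epsilon^4\delta))$\\
Pandora's Box & $O(n^{10}d\xi^2/(\epsilon^{8}\delta^2))$ & $\tilde\Theta(n^2d/(\epsilon^4\delta))$\\
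Optimal Stopping & $O(n^{10}d\xi^2/(\epsilon^{8}\delta^2))$ & $\tilde\Theta(nd/(\epsilon^4\delta))$\\
\bottomrule
\end{tabular}
\end{center}
Our lower bounds are for the worst case over $f$; we do not prove them for linear $f$. Our learners are not computationally efficient. In this generality no learner is, if pseudorandom functions exist (Appendix~\ref{app:time}).

\subsection{Related Work and Additional Background}

\textbf{Contextual distributions} of the form studied here are due to \citet{HK}, whose bounds are the only earlier ones we know for this model. For linear $f$ the model is random coefficient regression \citep{BH}. \citet{LNOPZ} study online contextual pricing with finitely many hidden buyer types. \citet{DHP} and \citet{ACGPT} treat auctions and Pandora's Box under other assumptions on the context.

For \textbf{learning from i.i.d.\ samples} we use the bounds of \citet{GHZ} for auctions, \citet{GHTZ} for Pandora's Box and \citet{JKMS} for Optimal Stopping. The sign perturbations in Section~\ref{sec:apps} follow the style of the lower bounds in these papers.

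In \textbf{statistical learning}, the closest subject is convex aggregation. For squared loss and a large dictionary of $2^d$ functions, the excess risk with $N$ samples is of order $\sqrt{d/N}$ \citep{JN,Tsy}. Theorem~\ref{thm:main} can be read as a counterpart for well-specified mixtures and arbitrary decision problems. Replacing a mixture by a few sampled atoms is Maurey's empirical method, which \citet{HK} also use. Describing a policy by a few samples is related to sample compression \citep{LW}.

We borrow several \textbf{information-theoretic tools}. Lemma~\ref{lem:pin} adapts the pinning argument of \citet{Mon} and \citet{RT}. Mutual information bounds on Bayesian and minimax excess risk appear in \citet{XR} and \citet{HMK}. Lemma~\ref{lem:embed} is a soft covering argument \citep{Wyn,HV}, carried out by importance sampling as in \citet{CD}. The form of $\Gamma$ is inspired by the information ratio \citep{RVR} and the decision-estimation coefficient \citep{FKQR}, which measure the cost of exploration. To our knowledge, $\Gamma$ itself and the halving argument are new.

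\section{Problem Statement}

Let $Y$ be a finite set of at least two values. A \textbf{problem} is a nonempty closed set $A$ of policies, where a policy is identified with its reward $\pi:Y^n\to[0,1]$. For a distribution $P$ on $Y^n$, let $\R_P(\pi)=\ex_{y\sim P}[\pi(y)]$ and $\opt(P)=\max_{\pi\in A}\R_P(\pi)$. The regret of $\pi$ is $\opt(P)-\R_P(\pi)$. Since $Y$ is arbitrary, the case $n=1$ already covers problems with correlated inputs.

A sample of a product distribution $D=D_1\times\dots\times D_n$ is a pair $(i,y)$ with $i$ uniform in $[n]$ and $y\sim D_i$. Thus $N$ samples amount to about $N/n$ per distribution. Let $K(\epsilon)$ be the least number of samples with which some algorithm has expected regret at most $\epsilon$ on every $D$. Estimating each $D_i$ in total variation shows that $K(\epsilon)$ is at most polynomial in $n$, $|Y|$ and $1/\epsilon$.

A \textbf{contextual instance of dimension $d$} is played as follows.
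\begin{enumerate}[label=\arabic*.]
\item The learner is given a set $\mathcal X$ of contexts and functions $f_i:\{0,1\}^{d_i}\times\mathcal X\to Y$, where $\frac1n\sum_i d_i\le d$.
\item A context distribution $X$ and weight distributions $V^*=(V^*_1,\dots,V^*_n)$ are fixed and hidden.
\item The learner sees $N$ independent samples $(i,x,f_i(v,x))$, where $i$ is uniform, $x\sim X$, and $v\sim V^*_i$ independently of $x$.
\item The learner sees a test context $x\sim X$ and chooses a policy. Its regret is measured on $D^{V^*}_x$.
\end{enumerate}
Here $D^V_x$ is the product distribution whose $i$-th factor is the law of $f_i(v,x)$ for $v\sim V_i$. Contexts inducing the same maps $f_1(\cdot,x),\dots,f_n(\cdot,x)$ can be identified, so we take $\mathcal X$ to be finite.

\textbf{What is the least number $N(\epsilon,d)$ of samples that guarantees expected regret at most $\epsilon$ on all instances of dimension $d$?} We count weights in bits because one real number can encode arbitrarily many bits when nothing is assumed about $f_i$ and $A$. Section~\ref{sec:apps} returns to real weights and values.

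We write $\TV$ for total variation distance, $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. We often use that $|\R_P(\pi)-\R_Q(\pi)|\le\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$. The letter $C$ denotes a sufficiently large absolute constant.

\section{Defining the Price of Context}

A \textbf{prior} $\Pi$ is a finitely supported distribution over product distributions. Let $\Reg_k(\Pi)$ be the least expected regret of an algorithm that knows $\Pi$ and sees $k\ge0$ samples of $D\sim\Pi$. With $\bar D_i=\ex_{D\sim\Pi}[D_i]$, put
\[
\iota_i(\Pi)=\ex_{D\sim\Pi}\big[\KL(D_i\|\bar D_i)\big],\qquad \iota(\Pi)=\frac1n\sum_{i=1}^n\iota_i(\Pi).
\]
So $\iota(\Pi)$ is the mutual information between $D$ and one sample, and $\iota_i(\Pi)\le\ln|Y|$.

\begin{definition}
The \textbf{price of context} of $A$ is
\[
\Gamma(\epsilon)=\sup_{k\ge0,\ \Pi:\,\iota(\Pi)>0}\ \frac{k+1}{\iota(\Pi)}\cdot\max\Big\{0,\frac{\Reg_k(\Pi)}{\epsilon}-1\Big\}.
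\]
\end{definition}
A prior with $\iota(\Pi)=0$ is a point mass and has no regret. Hence for all $\Pi$ and $k$,
\begin{equation}\label{eq:gamma}
\Reg_k(\Pi)\le\epsilon\Big(1+\frac{\Gamma(\epsilon)\,\iota(\Pi)}{k+1}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be any problem, $d\ge1$ and $0<\epsilon<1/4$.
\begin{enumerate}[label=(\alph*)]
\item With $J=\lceil\log_2(1+d\,\Gamma(\epsilon))\rceil$,
\[
N\big((3J+2)\epsilon,\,d\big)\le J\cdot\Big\lceil 2d\max\Big\{\Gamma(\epsilon),\frac{n(n-1)}{\epsilon^2}\Big\}\Big\rceil .
\]
\item If $d\ge C\log^2(n|Y|/\epsilon)$, then $N(\epsilon,d)\ge d\,\Gamma(4\epsilon)/128$.
\end{enumerate}
\end{theorem}

We prove the two parts in Sections~\ref{sec:upper} and~\ref{sec:lower}. First we bound $\Gamma$ from both sides. The upper bound shows that $J$ is logarithmic in $d$, $n$, $K(\epsilon)$ and $1/\epsilon$.

\begin{lemma}\label{lem:basic}
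We have $\Reg_k(\Pi)\le\sqrt{2n\,\iota(\Pi)}$ for all $\Pi$ and $k$, and $\Gamma(\epsilon)\le nK(\epsilon)/(2\epsilon^2)$.
\end{lemma}
\begin{proof}
The optimal policy for $\bar D=\prod_i\bar D_i$ has regret at most $2\TV(D,\bar D)$ on $D$. Since $\ex[\KL(D\|\bar D)]=n\iota(\Pi)$, the first claim follows from the inequalities of Pinsker and Jensen. By AM--GM it implies $\Reg_k(\Pi)/\epsilon-1\le n\iota(\Pi)/(2\epsilon^2)$. Only terms with $k+1\le K(\epsilon)$ contribute to the supremum, which gives the second claim.
\end{proof}

Call $A$ \emph{trivial} if one policy is optimal for all distributions. Such a problem needs no samples. For every other problem, the second term in Theorem~\ref{thm:main}(a) costs only a constant factor. The proof is in Appendix~\ref{app:additive}.

\begin{lemma}\label{lem:additive}
For every nontrivial problem there is a $\Delta>0$ such that $\Gamma(\epsilon)\ge n^2\Delta^2/(128\epsilon^2)$ for all $\epsilon\le\Delta/8$.
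\end{lemma}

The i.i.d.\ sample complexity does not determine $\Gamma$, as two examples with $n=1$ show. Guessing a random bit has $K(\epsilon)=\Theta(\epsilon^{-2})$. Lemma~\ref{lem:basic} and the prior with means $\frac12\pm4\epsilon$ give $\Gamma(\epsilon)=\Theta(\epsilon^{-4})$. Now let $Y=[r]\times\{0,1\}$, and let the policy $a\in[0,1]^r$ earn $1-(a_j-b)^2$ on the value $(j,b)$. This is least-squares regression on $r$ cells, with the standard rate $K(\epsilon)=\Theta(r/\epsilon)$. Pinsker's inequality in each cell gives $\Reg_0(\Pi)\le\iota(\Pi)/2$, so $\Gamma(\epsilon)\le K(\epsilon)/(2\epsilon)$. For $r=\lceil1/\epsilon\rceil$ we again have $K(\epsilon)=\Theta(\epsilon^{-2})$, but now $\Gamma(\epsilon)=O(\epsilon^{-3})$.

\section{Learning a Policy from Contextual Samples}\label{sec:upper}

\subsection{Reduction to a Bayesian Experiment}

Fix a list $S$ of $N+1$ contexts, treating repeated entries as distinct. In the \textbf{Bayesian experiment}, $V^*$ is drawn from a known, finitely supported distribution. Independently, $S$ is put in uniformly random order. The first $N$ entries are the contexts of the samples, and the last is the test context $x$.

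\begin{lemma}\label{lem:minimax}
Let $\lambda(V^*,x,\pi)$ be a bounded loss that is lower semicontinuous in $\pi$. If every Bayesian experiment has a learner with expected loss at most $\alpha$, then one learner has expected loss at most $\alpha$ for all $V^*$ and $X$.
\end{lemma}
\begin{proof}
Fix $S$. There are finitely many possible observations, and a learner assigns to each a probability measure on the compact set $A$. So the learners form a weakly compact convex set. The expected loss is affine and lower semicontinuous in the learner, and affine in the distribution of $V^*$. By the minimax theorem \citep{Fan}, one learner for $S$ has loss at most $\alpha$ for every $V^*$.

Given i.i.d.\ contexts, shuffle all $N+1$ of them to form $S$ and run the learner for $S$. Conditional on $S$, the original order is uniformly random, so the bound applies.
\end{proof}

We analyze a Bayesian experiment through \textbf{states} $(H,Z)$, which are pairs of random variables with finitely many values. The \emph{history} $H$ is known to the learner, and the \emph{advice} $Z$ is used only in the analysis. Both start empty. We may add independent coins to $H$, add the next few samples to $H$ (their number being chosen by such coins), or replace $Z$ by a randomized function of $(V^*,H,Z)$. These operations preserve the following property.
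\begin{itemize}
\item[$(\ast)$] Given $(V^*,H,Z)$, the unread contexts, including $x$, are in uniformly random order. The indices and weights of the unread samples are independent draws as in the problem statement.
\end{itemize}
In particular, $x$ is independent of $(V^*,Z)$ given $H$. To a state we associate
\[
\hat V=\ex[V^*\mid H,Z],\quad \bar V=\ex[V^*\mid H],\quad \hat D=D_x^{\hat V},\quad \bar D=D_x^{\bar V},\quad P=\ex\big[D_x^{V^*}\mid H,Z,x\big],
\]
where the first two expectations are taken separately for each $i$. Let $y\sim D^{V^*}_x$ be a fresh profile. Its law given $(H,Z,x)$ is $P$, which need not be a product. By $(\ast)$, the marginals of $P$ are the $\hat D_i$, and the law of $y_i$ given $(H,x)$ is $\bar D_i$. As $\bar D$ is a product,
\begin{equation}\label{eq:pyth}
\KL(P\|\bar D)=\KL(P\|\hat D)+\KL(\hat D\|\bar D).
\end{equation}
The best expected reward of a policy chosen from $(H,Z,x)$ is $\val(H,Z)=\ex[\opt(P)]$. Enlarging $H$ cannot decrease this value.

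\subsection{Making the Advice Uninformative}

Reading a random number of samples makes both terms in \eqref{eq:pyth} small.

\begin{lemma}\label{lem:pin}
Let $(H_0,Z)$ be a state with at least $T\ge1$ unread samples, in which the conditional entropy of $Z$ given $H_0$ is at most $b$. Obtain $H$ by adding a uniform $t\in\{0,\dots,T-1\}$ and the next $t$ samples to $H_0$. Then the state $(H,Z)$ satisfies
\[
\ex\big[\KL(\hat D\|\bar D)\big]\le\frac{nb}{T},\qquad \ex\big[\KL(P\|\hat D)\big]\le\frac{n(n-1)d}{T}.
\]
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_T$ be the next samples. The chain rule gives
\[
I(Z;w_{t+1}\mid H)=\frac1T\sum_{j=1}^T I(Z;w_j\mid H_0,w_1,\dots,w_{j-1})\le\frac bT .
\]
By $(\ast)$, the sample $w_{t+1}$ has the same joint law with $(V^*,H,Z)$ as $(i,x,y_i)$ for an independent uniform $i$. The pair $(i,x)$ is independent of $Z$ given $H$. So the left-hand side equals
\[
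\frac1n\sum_i I(Z;y_i\mid H,x)=\frac1n\sum_i\ex\big[\KL(\hat D_i\|\bar D_i)\big],
\]
which proves the first bound.

For the second, number the distributions so that $d_n$ is largest. Draw additional weights $u_j\sim V^*_j$ for $j<n$, independently of everything else given $V^*$. The tuple $u$ has at most $(n-1)d$ bits. The same computation for $u$, with $Z$ added to the conditioning, gives
\[
\sum_i I(u;y_i\mid H,Z,x)\le \frac{n(n-1)d}{T}.
\]
The values $(f_j(u_j,x))_{j<i}$ have the same joint law with $(y_i,H,Z,x)$ as $(y_j)_{j<i}$. By the chain rule and data processing,
\[
\ex\big[\KL(P\|\hat D)\big]=\sum_i I(y_1,\dots,y_{i-1};y_i\mid H,Z,x)\le\sum_i I(u;y_i\mid H,Z,x).\qedhere
\]
\end{proof}

\subsection{Halving the Advice}

A state has \textbf{size} $k$ if $H$ contains uniformly random indices $i_1,\dots,i_k$ and $Z$ consists of $k$ weight vectors of lengths $d_{i_1},\dots,d_{i_k}$. The conditional entropy of $Z$ given $H$ is then at most $kd$. The next lemma replaces arbitrary advice by advice of a chosen size.

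\begin{lemma}\label{lem:resample}
From any state $(H,Z)$ and for any $k\ge0$, we can reach a state of size $k$, without reading samples, whose value is at least
\[
\val(H,Z)-2\,\ex\big[\TV(P,\hat D)\big]-\epsilon\Big(1+\frac{\Gamma(\epsilon)\,\ex[\KL(\hat D\|\bar D)]}{n(k+1)}\Big).
\]
\end{lemma}
\begin{proof}
Add independent uniform indices $i_1,\dots,i_k$ to the history. Draw $z_j\sim\hat V_{i_j}$ independently, and replace $Z$ by $(z_1,\dots,z_k)$. This is allowed because $\hat V$ does not depend on $x$. Below, $H$, $Z$, $P$, $\hat D$ and $\bar D$ refer to the old state.

Let $\Pi$ be the law of $\hat D$ given $(H,x)$. It is a prior determined by $(H,x)$. Its mean marginals are the $\bar D_i$, so
\[
\iota(\Pi)=\tfrac1n\,\ex\big[\KL(\hat D\|\bar D)\mid H,x\big].
\]
Given $(H,Z,x)$, the pairs $(i_j,f_{i_j}(z_j,x))$ are $k$ independent samples of $\hat D$. Let $\pi$ be the output of the optimal algorithm for $\Pi$ on these samples. It is a function of the new state and $x$. Averaging \eqref{eq:gamma} over $(H,x)$ gives
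\[
\ex[\R_{\hat D}(\pi)]\ge\ex[\opt(\hat D)]-\epsilon\Big(1+\frac{\Gamma(\epsilon)\,\ex[\KL(\hat D\|\bar D)]}{n(k+1)}\Big).
\]
Given $(H,Z,x)$, the policy $\pi$ is independent of $V^*$. Its true expected reward is therefore $\ex[\R_P(\pi)]$. Replacing $\hat D$ by $P$ in $\R_{\hat D}(\pi)$ and in $\opt(\hat D)$ costs at most $\ex[\TV(P,\hat D)]$ each time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\Gamma=\Gamma(\epsilon)$ and $T=\lceil2d\max\{\Gamma,n(n-1)/\epsilon^2\}\rceil$. Consider a Bayesian experiment with $JT$ samples.

Start with empty history and advice $Z=V^*$. This state has value $\ex[\opt(D_x^{V^*})]$. It satisfies $P=\hat D$ and
\[
\ex\big[\KL(\hat D\|\bar D)\big]=\sum_iI(V^*;y_i\mid x)\le nd,
\]
because $y_i$ takes at most $2^{d_i}$ values given $x$. Lemma~\ref{lem:resample} yields a state of size $\lfloor d\Gamma\rfloor<2^J$ and loses at most $2\epsilon$.

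Now suppose we have a state of size $k$. Apply Lemma~\ref{lem:pin} with $b=kd$, and then Lemma~\ref{lem:resample} with size $k'=\lfloor k/2\rfloor$. Since $k\le2(k'+1)$, the value drops by at most
\[
\sqrt{\frac{2n(n-1)d}{T}}+\epsilon\Big(1+\frac{\Gamma kd}{T(k'+1)}\Big)\le3\epsilon .
\]
Each such round reads fewer than $T$ samples, so we can perform $J$ rounds. Afterwards the size is zero. A state without advice describes an actual learner, and its expected regret is at most $(3J+2)\epsilon$. Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The following lemma says that independent instances can share one weight vector. The number of bits needed is essentially the sum of their information.

\begin{lemma}\label{lem:embed}
Let $\Pi^1,\dots,\Pi^M$ be priors and $0<\zeta<1/2$. There are functions $f_i:\{0,1\}^{d_i}\times[M]\to Y$ with
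\[
d_i\le8\sum_{x=1}^M\iota_i(\Pi^x)+O\big(\log^2(nM|Y|/\zeta)\big)
\]
and the following property. If $D^x\sim\Pi^x$ are drawn independently, then with probability at least $1-\zeta$ there are weight distributions $V$ such that, for all $i$ and $x$, the $i$-th factor of $D^V_x$ is within total variation distance $\zeta$ of $D^x_i$.
\end{lemma}

The proof is in Appendix~\ref{app:embed}. A weight vector names a codeword in $Y^M$, and $V_i$ reweights the codewords by their likelihood ratios. The functions $f_i$ are fixed before the $D^x$ are drawn, so they reveal nothing about these draws.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Gamma=\Gamma(4\epsilon)>0$ and $N\le d\Gamma/128$. By the definition of $\Gamma$ there are $\Pi$ and $k$ such that $\rho=\Reg_k(\Pi)$ and $\iota=\iota(\Pi)$ satisfy
\[
\rho>4\epsilon\qquad\text{and}\qquad\rho(k+1)>2\epsilon\Gamma\iota .
\]
Let $M=\lfloor d/(16\iota)\rfloor$. As $\iota\le\ln|Y|\le d/16$, we have $M\ge d/(32\iota)$. Put $p=4\epsilon/\rho$. Let $X$ give probability $p/M$ to each context in $[M]$, and the rest to a dummy context in which all values are constant.

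First consider an idealized game in which context $x\in[M]$ has value distribution $D^x\sim\Pi$, independently for each $x$. Given a test context $x\in[M]$, the expected number of samples from $x$ is
\[
\frac{Np}{M}\le\frac{d\Gamma}{128}\cdot\frac{4\epsilon}{\rho}\cdot\frac{32\iota}{d}=\frac{\epsilon\Gamma\iota}{\rho}<\frac{k+1}{2}.
\]
So there are at most $k$ of them with probability at least $1/2$. Their number and all other samples are independent of $D^x$. Every learner thus has expected regret at least $p\rho/2=2\epsilon$.

Apply Lemma~\ref{lem:embed} to $M$ copies of $\Pi$ with $\zeta=\epsilon/(2(N+2n+1))$. By Lemma~\ref{lem:basic} we have $\iota\ge8\epsilon^2/n$, and both $M$ and $N$ are polynomial in $d$, $n$, $|Y|$ and $1/\epsilon$. Hence
\[
\frac1n\sum_id_i\le 8M\iota+O\big(\log^2(dn|Y|/\epsilon)\big)\le d .
\]
Let $V^*$ be the weight distributions given by the lemma, or arbitrary ones if none exist. We can couple this random instance with the idealized game so that, with probability at least $1-(N+1)\zeta$, the conclusion of the lemma holds and all samples agree. In that case the two regrets differ by at most $2n\zeta$. The expected regret on the instance is therefore at least $2\epsilon-(N+2n+1)\zeta>\epsilon$.
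\end{proof}

\section{Transferring Algorithms for I.I.D.\ Samples}

Many algorithms use few samples and guarantee only a fraction of some benchmark. We now show that these guarantees carry over too. We also obtain a bound for a prescribed failure probability.

\begin{theorem}\label{thm:transfer}
Let $\mathcal B$ be a randomized algorithm that maps $k$ independent values from each $D_i$ to a policy, and let $\mathcal B(D)$ be its expected reward. Let $\epsilon,\delta\in(0,1/2)$.
\begin{enumerate}[label=(\alph*)]
\item There is a learner that uses $\lceil2n^2d(k+1)/\epsilon^2\rceil$ contextual samples and has expected reward at least $\ex_{x\sim X}[\mathcal B(D^{V^*}_x)]-\epsilon$ for all $V^*$ and $X$.
\item Suppose that on every $D$ the regret of $\mathcal B$ is at most $\epsilon$ with probability at least $1-\delta$. Then there is a learner that uses
\[
O\Big(\frac{n^2d}{\epsilon^2\delta}\Big(k+\frac{\log(1/\delta)}{\epsilon^2}\Big)\Big)
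\]
contextual samples and has regret at most $7\epsilon$ with probability at least $1-3\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:minimax}. In (a) the loss is $\mathcal B(D_x^{V^*})-\R_{D_x^{V^*}}(\pi)$, and in (b) it is the indicator that the regret exceeds $7\epsilon$. So fix a Bayesian experiment with $T$ samples, and write $D=D_x^{V^*}$.

Let the advice $Z$ consist of $k+\ell$ independent weights from each $V^*_i$. It has at most $nd(k+\ell)$ bits. Lemma~\ref{lem:pin} and \eqref{eq:pyth} give a state with
\begin{equation}\label{eq:transfer}
\ex\big[\KL(P\|\bar D)\big]\le n^2d(k+\ell+1)/T .
\end{equation}
The learner chooses an optimal policy $\bar\pi$ for $\bar D$, which depends only on $(H,x)$. Let $\pi_Z$ be the output of $\mathcal B$ on the first $k$ weights from each distribution, evaluated at $x$. By construction, $\R_{\bar D}(\bar\pi)\ge\R_{\bar D}(\pi_Z)$.

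Let $\mathcal F$ consist of $H$, $Z$, $x$ and the coins of $\mathcal B$. Both policies are determined by $\mathcal F$, so $\ex[\R_D(\pi)\mid\mathcal F]=\R_P(\pi)$ for $\pi\in\{\bar\pi,\pi_Z\}$.

For (a), take $\ell=0$. Then
\[
\ex[\R_D(\bar\pi)]\ge\ex[\R_D(\pi_Z)]-2\,\ex[\TV(P,\bar D)]\ge\ex[\mathcal B(D)]-\sqrt{2n^2d(k+1)/T}.
\]

For (b), take $\ell=\lceil\ln(8/\delta)/(2\epsilon^2)\rceil$. For $\pi\in\{\bar\pi,\pi_Z\}$, let $\tilde\R(\pi)$ be its average reward on the last $\ell$ profiles of weights, evaluated at $x$. Given $V^*$, these weights are independent of $(\pi,x)$. By Hoeffding's lemma, $W=\R_D(\pi)-\tilde\R(\pi)$ satisfies $\ex[e^{sW}]\le e^{s^2/(8\ell)}$ for all real $s$. By Jensen's inequality, so does $\ex[W\mid\mathcal F]=\R_P(\pi)-\tilde\R(\pi)$. Each of these four variables exceeds $\epsilon$ in absolute value with probability at most $2e^{-2\ell\epsilon^2}\le\delta/4$. So with probability at least $1-\delta$, both policies satisfy $|\R_D(\pi)-\R_P(\pi)|\le2\epsilon$.

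Take $T=\lceil n^2d(k+\ell+1)/(2\epsilon^2\delta)\rceil$. By \eqref{eq:transfer} and Markov's inequality, $\TV(P,\bar D)\le\epsilon$ with probability at least $1-\delta$. Finally, $\pi_Z$ has regret at most $\epsilon$ with probability at least $1-\delta$. When all three events occur,
\[
\R_D(\bar\pi)\ge\R_{\bar D}(\bar\pi)-3\epsilon\ge\R_{\bar D}(\pi_Z)-3\epsilon\ge\R_D(\pi_Z)-6\epsilon\ge\opt(D)-7\epsilon.\qedhere
\]
\end{proof}

These bounds do not depend on $|Y|$, so a value can be an entire valuation function. \citet[Theorem~1]{CZ} show that, for independent buyers with XOS valuations, one sample per buyer suffices for an online allocation with half the expected offline welfare. Part (a) with $k=1$ gives the following.

\begin{corollary}
Suppose $n$ buyers arrive in a fixed order, $Y$ is a finite set of XOS valuations, and the optimal welfare of every profile is at most $1$. Then $\lceil4n^2d/\epsilon^2\rceil$ contextual samples suffice for an online allocation whose expected welfare is at least half the expected offline welfare minus $\epsilon$, whatever the number of items.
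\end{corollary}

\section{Applications}\label{sec:apps}

We now use the original model of \citet{HK}, with values scaled to $[0,1]$. Weights and contexts lie in $[0,1]^d$. There is one known function $f$, which is convex, $\xi$-Lipschitz in the weight and $\sqrt d$-Lipschitz in the context. The learner receives $m$ independent samples $(x,f(v,x))$ from each of the $n$ distributions. Its regret must be at most $\epsilon$ with probability at least $1-\delta$ over the samples, the test context and its coins.

\begin{theorem}\label{thm:apps}
The number of samples per distribution needed in this model is
\[
\tilde\Theta\Big(\frac{n^2d}{\epsilon^4\delta}\Big)\ \text{ for Single-item Revenue Maximization and Pandora's Box,}
\]
and $\tilde\Theta(nd/(\epsilon^4\delta))$ for Optimal Stopping. The upper bounds hide factors polylogarithmic in $n,d,\xi,1/\epsilon,1/\delta$, and use only that $f$ is Lipschitz in the weight. The lower bounds hide only absolute constants. They hold for $n\ge2$, $\epsilon\le1/256$, $\delta\le1/14$, $\xi\ge\sqrt d$ and $d\ge C\log^2(n/(\epsilon\delta))$.
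\end{theorem}

We give one lemma for each direction and then apply both to the three problems, which are defined in their respective subsections.

\subsection{Real Weights and Values}

The upper bounds follow from Theorem~\ref{thm:transfer}(b) by rounding. The details are in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Consider one of the three problems. Suppose that $k\le\mathrm{poly}(n/(\epsilon\delta))$ i.i.d.\ values per distribution suffice to find a deterministic policy with regret at most $\epsilon$ with probability $1-\delta$. Then $m=\tilde O\big(nd(k+\epsilon^{-2})/(\epsilon^2\delta)\big)$ contextual samples per distribution suffice for regret $O(\epsilon)$ with probability $1-O(\delta)$.
\end{lemma}

For the lower bounds, we first observe that convexity is no restriction on vertices of the cube. Given any table $F:\{0,1\}^d\times\{0,1\}^d\to[0,1]$, define
\begin{equation}\label{eq:extend}
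f(v,x)=\max\Big\{0,\ \max_{a,b\in\{0,1\}^d}\big(F(a,b)-\|v-a\|_1-\|x-b\|_1\big)\Big\}.
\end{equation}
On the cube, the $\ell_1$ distance to a vertex is affine with gradient of norm $\sqrt d$. So $f$ is jointly convex and $\sqrt d$-Lipschitz in each variable. It takes values in $[0,1]$ and equals $F$ on vertices.

Put $\theta=128\epsilon\le1/2$. Our hard instances force a policy to guess hidden signs.

\begin{definition}
A \textbf{$\kappa$-gadget} on a nonempty set $G\subseteq[n]$ is a family of product distributions $D^\sigma$ on $\{0,\frac12,1\}^n$, indexed by $\sigma\in\{\pm1\}^G$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $i\notin G$ the $i$-th factor is fixed. For $i\in G$ it depends only on $\sigma_i$, and its two versions have relative entropy at most $\kappa$ in both directions.
\item Every policy defines a randomized guess of each $\sigma_i$. If $e_i$ is the probability that this guess is wrong, the regret of the policy on $D^\sigma$ is at least $\frac{\theta}{8|G|}\sum_{i\in G}e_i$.
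\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:gadget}
Suppose one of the three problems has $\kappa$-gadgets on $g$ disjoint sets, where $\epsilon^2/n\le\kappa\le4$. Under the conditions of Theorem~\ref{thm:apps}, every learner needs $m=\Omega(gd/(\kappa^2\delta))$.
\end{lemma}
\begin{proof}
Create $\lfloor d/(32\kappa)\rfloor$ contexts for each gadget, so $M\ge gd/(64\kappa)$ in total. Give each probability $14\delta/M$ and its own independent uniform signs. The remaining probability goes to a dummy context with all values zero. Suppose $m\le M/(28\kappa\delta)$.

Consider the idealized game in which each context has exactly its gadget distribution. Flipping one sign changes the law of the data by relative entropy at most $m\kappa\cdot14\delta/M\le1/2$, and hence by total variation at most $1/2$. So each sign is guessed wrongly with probability at least $1/4$. In each of the $M$ contexts, the average of the $e_i$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Overall, the regret is at least $\theta/64=2\epsilon$ with probability at least $2\delta$.

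Apply Lemma~\ref{lem:embed} with $\zeta=\epsilon\delta/(8n^2(m+1))$. The gadget sets are disjoint, so convexity of relative entropy gives $\sum_x\iota_i(\Pi^x)\le d/32$ for each $i$. Thus $d_i\le d/4+O(\log^2(nd/(\epsilon\delta)))\le d/2$. A vertex of $[0,1]^d$ can therefore encode both $i$ and a weight for $f_i$, and the $M+1$ contexts can be distinct vertices. Formula \eqref{eq:extend} combines the $f_i$ into one admissible $f$.

The resulting instance can be coupled with the idealized game, with failure probability at most $(nm+1)\zeta<\delta$. Rewards lie in an interval of length $n+1$, so when the coupling succeeds the regrets differ by at most $2n(n+1)\zeta<\epsilon$. Hence the regret exceeds $\epsilon$ with probability greater than $\delta$.
\end{proof}

\subsection{Contextual Single-item Revenue Maximization}

Here a policy is a dominant-strategy truthful, individually rational auction of one item with nonnegative payments, and its reward is the revenue. For values in $[0,1]$, \citet[Theorem~1]{GHZ} learn a deterministic auction with regret $\epsilon$ with probability $1-\delta$ from $\tilde O(n/\epsilon^2)$ values per bidder. Lemma~\ref{lem:round} gives the upper bound of Theorem~\ref{thm:apps}. The lower bound follows from Lemma~\ref{lem:gadget} and the next lemma.

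\begin{lemma}
Single-item Revenue Maximization has a $(4\theta^2/n)$-gadget on $[n]$.
\end{lemma}
\begin{proof}
Bidder $i$ has value $1$ with probability $(1+\theta\sigma_i)/(4n)$, value $\frac12$ with probability $(1-\theta\sigma_i)/(4n)$, and value $0$ otherwise. The relative entropy is at most the $\chi^2$-divergence, which is at most $2\cdot(\theta/(2n))^2\cdot8n=4\theta^2/n$.

Fix the other bids, and let $a(z)$ be the probability that $i$ wins with bid $z$. Her payments at $0$, $\frac12$ and $1$ are at most $0$, $a(\frac12)/2$ and $a(1)-a(\frac12)/2$. Taking expectations, the revenue is at most the expected virtual value of the winner, where
\[
\phi_i(0)=0,\qquad\phi_i(\tfrac12)=\frac{-\theta\sigma_i}{1-\theta\sigma_i},\qquad\phi_i(1)=1 .
\]
Selling to the largest positive virtual value at the threshold price earns $\ex[\max\{0,\max_i\phi_i\}]$ \citep{Mye}. So the regret is at least the expected loss in virtual value.

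Consider the profile in which $i$ bids $\frac12$ and all others bid $0$. It has probability at least $(1-\theta\sigma_i)/(8n)$. Guess $\sigma_i=-1$ if and only if the auction sells to $i$ on this profile. A wrong guess loses virtual value $|\phi_i(\frac12)|$. So the profile contributes at least $\theta e_i/(8n)$ to the regret, and we sum over $i$.
\end{proof}

\subsection{Contextual Pandora's Box}

Box $i$ has a known opening cost in $[0,1]$. A policy opens boxes adaptively and earns the largest value seen, or zero if it opens none, minus the costs paid. \citet{GHTZ} show that $\tilde O(n/\epsilon^2)$ values per box suffice for regret $\epsilon$ with probability $1-\delta$. Lemma~\ref{lem:round} again gives the upper bound, and it remains to find a gadget.

\begin{lemma}
Pandora's Box with all costs $1/(2n)$ has a $(16\theta^2/n)$-gadget on $[n]$.
\end{lemma}
\begin{proof}
Box $i$ contains $1$ with probability $(1+\theta\sigma_i)/(2n)$ and $0$ otherwise. The $\chi^2$-divergence is at most $(\theta/n)^2\cdot16n$. Call the box good if $\sigma_i=1$ and bad otherwise.

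By averaging it suffices to treat deterministic policies. List the boxes that the policy opens when it sees only zeros, and guess that exactly these are good. Stopping at the first $1$ can only help. So the reward is at most $\frac{\theta}{2n}\sum_i r_i\sigma_i$, where the sum is over the list and $r_i$ is the probability that all earlier boxes on the list contain $0$.

Let $q=(1+\theta)/(2n)$. The $j$-th good box on the list has $r_i\le(1-q)^{j-1}$, and every box has $r_i\ge(1-q)^n\ge1/4$. Listing exactly the $h$ good boxes earns $\frac{\theta}{2n}\sum_{j=1}^h(1-q)^{j-1}$. So each omitted good box and each listed bad box loses at least $\theta/(8n)$.
\end{proof}

\subsection{Contextual Optimal Stopping}

The values arrive in order, and the policy may accept one of them on arrival. \citet[Theorem~1]{JKMS} show that $O(\log^2(1/\delta)/\epsilon^2)$ values per distribution suffice for regret $\epsilon$ with probability $1-\delta$. Lemma~\ref{lem:round} gives $m=\tilde O(nd/(\epsilon^4\delta))$. Although the i.i.d.\ bound does not depend on $n$, the contextual bound must, because different distributions can matter in different contexts.

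\begin{lemma}
For each $i\in\{2,\dots,n\}$, Optimal Stopping has a $6\theta^2$-gadget on $\{i\}$.
\end{lemma}
\begin{proof}
Value $i-1$ is $\frac12$. Value $i$ is $1$ with probability $(1+\theta\sigma_i)/2$ and $0$ otherwise. All other values are $0$. The $\chi^2$-divergence is at most $16\theta^2/3$. Guess $\sigma_i=-1$ if and only if the policy accepts value $i-1$. A wrong guess loses at least $\theta/2$.
\end{proof}

Lemma~\ref{lem:gadget} with $g=n-1$ gives $m=\Omega(nd/(\epsilon^4\delta))$. This completes the proof of Theorem~\ref{thm:apps}.

\appendix

\section{Proof of Lemma~\ref{lem:additive}}\label{app:additive}

Consider a family of product distributions $D(p)$, $p\in[0,1]$, in which one factor is $(1-p)Q_0+pQ_1$ and the others are fixed. The function $g(p)=\opt(D(p))$ is convex. Let $\Delta$ be the maximum of $g(\frac13)+g(\frac23)-2g(\frac12)$ over all such families, which exists by compactness.

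Suppose $\Delta=0$. As a function of any one factor, $\opt$ is then affine on all sufficiently short segments around each interior point of the simplex. By continuity it is affine on the whole simplex. Hence $\opt(D)=\ex_{y\sim D}[\max_\pi\pi(y)]$ for all products $D$. An optimal policy for the uniform distribution is then optimal at every $y$, and the problem is trivial. So $\Delta>0$.

Let $q=\lfloor\sqrt{\Delta/(8\epsilon)}\rfloor\ge1$, $h=1/(6q)$ and $p_j=\frac12+jh$. For a maximizing family,
\[
\Delta=\sum_{|j|<q}(q-|j|)\big(g(p_j+h)+g(p_j-h)-2g(p_j)\big).
\]
The coefficients sum to $q^2$. So some $p=p_j$ has second difference at least $\Delta/q^2$, and $p\pm h\in[\frac13,\frac23]$. The reward of a policy is affine in $p$. Therefore its regrets on $D(p+h)$ and $D(p-h)$ sum to at least $\Delta/q^2$.

Let $\Pi$ be uniform on these two distributions. By data processing and the $\chi^2$ bound for Bernoulli variables, $\iota(\Pi)\le\frac{9h^2}{2n}=\frac1{8nq^2}$. Likewise, the relative entropy between single samples of the two distributions is at most $\frac1{2nq^2}$. With $k=nq^2$ samples their total variation distance is thus at most $\frac12$, and
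\[
\Reg_k(\Pi)\ge\frac12\Big(1-\frac12\Big)\frac{\Delta}{q^2}\ge2\epsilon .
\]
It follows that $\Gamma(\epsilon)\ge k/\iota(\Pi)\ge8n^2q^4\ge n^2\Delta^2/(128\epsilon^2)$. \qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Fix $i$, write $D^x$ for $D^x_i$, and let $h=\sum_x\iota_i(\Pi^x)$. Let $Q^x$ be the mixture of $\ex[D^x]$, with weight $1-\frac1{2M}$, and the uniform distribution on $Y$. With $B=\ln(2M|Y|)\ge1$ we have
\[
\frac{D^x(y)}{Q^x(y)}\le e^B\qquad\text{and}\qquad\sum_x\ex\big[\KL(D^x\|Q^x)\big]\le h-M\ln\Big(1-\frac1{2M}\Big)\le h+1 .
\]
For $c\in Y^M$, let $L(c)=\prod_xD^x(c_x)/Q^x(c_x)$.

We first bound the tail of $L$. Let $s=1/B$. For $0\le u\le e^B$,
\[
u^{1+s}-1-(1+s)(u-1)\le2es\,(u\ln u-u+1).
\]
Indeed, both sides and their derivatives vanish at $u=1$, and the second derivatives satisfy $s(1+s)u^{s-1}\le2es/u$. Put $u=D^x(y)/Q^x(y)$ and average over $y\sim Q^x$ to get
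\[
\ex_{y\sim D^x}\big[(D^x(y)/Q^x(y))^s\big]\le1+2es\,\KL(D^x\|Q^x).
\]
Now draw the $D^x$ independently, and then $c\sim\prod_xD^x$. By independence, $\ex[L(c)^s]\le\exp(2es(h+1))$. Let $\tau=\ln(2nM/\zeta^2)$ and $\Lambda=2e(h+1)+B\tau$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big[L(c)>e^\Lambda\big]\le e^{-\tau}.
\end{equation}

Next we choose the codebook. Let $d_i$ be the least integer with $2^{d_i}\ge|Y|e^{\Lambda+2\tau}$. Since $2e/\ln2<8$, it satisfies the claimed bound. For each $v\in\{0,1\}^{d_i}$ draw a codeword $c^v\sim\prod_xQ^x$, independently of each other and of the $D^x$. Set $f_i(v,x)=c^v_x$ and
\[
w(v)=2^{-d_i}L(c^v)\,\mathbf 1\{L(c^v)\le e^\Lambda\},\qquad \nu^x(y)=\sum_{v:\,c^v_x=y}w(v).
\]
Condition on $D^1,\dots,D^M$. The mean of $\nu^x(y)$ is $\Pr[c_x=y,\ L(c)\le e^\Lambda]$ for $c\sim\prod_xD^x$. Its variance is at most $2^{-d_i}e^\Lambda D^x(y)$. Sum the biases and the standard deviations over $y$, and remove the conditioning. By \eqref{eq:tail} and Cauchy--Schwarz,
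\[
\ex\big[\|\nu^x-D^x\|_1\big]\le e^{-\tau}+\sqrt{|Y|e^\Lambda2^{-d_i}}\le2e^{-\tau}.
\]

Let $V_i$ be $w$ normalized to total mass one, or arbitrary if $w=0$. The mass of $\nu^x$ differs from one by at most $\|\nu^x-D^x\|_1$, so normalizing at most doubles the $\ell_1$ error. The law of $f_i(v,x)$ for $v\sim V_i$ is therefore within total variation distance $\|\nu^x-D^x\|_1$ of $D^x$.

Fix a codebook for which the sum of these distances over $x$ has expectation at most $2Me^{-\tau}$ over the draw of the $D^x$. The probability that one of them exceeds $\zeta$ is at most $2Me^{-\tau}/\zeta=\zeta/n$. A union bound over $i$ finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\paragraph{Rounding the values.}
Let $Y$ be the multiples of $\epsilon$ in $[0,1]$. A grid policy is a deterministic policy for values in $Y$. For auctions, this means a monotone allocation rule in which the winner pays her lowest winning grid point. The learner draws one uniform $u\in[0,1)$ and sets
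\[
\rd(y)=\max\{0,\epsilon\lfloor y/\epsilon-u\rfloor\}.
\]
This map is monotone and satisfies $y-2\epsilon\le\rd(y)\le y$. Moreover, $\Pr_u[\rd(y)\ne\rd(y')]\le|y-y'|/\epsilon$. We need two standard facts, which for auctions go back to \citet{DHP}.

First, running a grid policy on the rounded values earns at least its reward on those values. For Pandora's Box and Optimal Stopping this follows from $\rd(y)\le y$. For auctions, the composed allocation rule is monotone, and its threshold prices are at least the grid prices.

Second, some grid policy earns at least $\opt(D)-2\epsilon$ on the rounded distribution $\rd(D)$. For each $i$ and each $z$ in the support of $\rd(D_i)$, draw a representative from $D_i$ conditioned on being rounded to $z$. Run a deterministic optimal policy for $D$ on the representatives of the observed grid values. These representatives have joint law $D$, and each exceeds its grid value by at most $2\epsilon$. This loses at most $2\epsilon$ in Pandora's Box and Optimal Stopping. In an auction, we move a bid outside the support down to the next support point. If there is none, we treat the bid as $0$ and do not let it win. The allocation is then monotone. The representative of the lowest winning grid point is at least the original price, so again we lose at most $2\epsilon$. Finally, fix the best choice of representatives.

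\paragraph{Bounding the rewards.}
On distributions supported on $Y$, we restrict the output of the given i.i.d.\ algorithm to the grid. This does not lower its reward. For auctions and Optimal Stopping the rewards lie in $[0,1]$, so Theorem~\ref{thm:transfer}(b) applies.

For Pandora's Box, let $\pi$ have regret at most $\eta$, and let $q_j$ be the probability that it pays more than $3j$. Let $\pi_j$ follow $\pi$ but stop as soon as it has paid more than $3j$. It pays at most $3j+1$. It forgoes value at most $1$ when $\pi$ pays more than $3j$, and saves at least $2$ when $\pi$ pays more than $3j+3$. Hence
\[
\eta\ge\R_D(\pi_j)-\R_D(\pi)\ge2q_{j+1}-q_j .
\]
By induction $q_j\le\eta+2^{-j}$, so $\pi_j$ has regret at most $2\eta+2^{-j}$. Take $j=\lceil\log_2(1/\epsilon)\rceil$ and allow only policies that pay at most $3j+1$. This lowers the optimum by at most $\epsilon$, and the truncated i.i.d.\ algorithm has regret at most $3\epsilon$ with probability $1-\delta$. Rescaling the rewards to $[0,1]$ costs a polylogarithmic factor in Theorem~\ref{thm:transfer}(b).

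\paragraph{Rounding the weights.}
Let $\tilde v$ be $v$ rounded to $\beta$ bits per coordinate. Then $|f(v,x)-f(\tilde v,x)|\le\gamma:=\xi\sqrt d\,2^{-\beta}$. For each $u$, the function $\rd(f(\tilde v,x))$ defines a contextual instance of dimension $d\beta$. Call its value distributions $D'_x$. Theorem~\ref{thm:transfer}(b) gives a learner for it with regret $O(\epsilon)$ and failure probability $3\delta$ that uses
\[
N=\tilde O\big(n^2d\beta(k+\epsilon^{-2})/(\epsilon^2\delta)\big)
\]
samples. We draw its $N$ indices ourselves and answer them with our samples, after applying $\rd$ to the values. By a Chernoff bound, $m=2N/n+O(\log(n/\delta))$ samples per distribution suffice except with probability $\delta$.

Except with probability $N\gamma/\epsilon$, these answers equal the samples of the finite instance generated from the same weights and contexts. Also,
\[
\ex\big[\TV(\rd(D_x^{V^*}),D'_x)\big]\le n\gamma/\epsilon .
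\]
Rewards lie in an interval of length $n+1$. So except with probability $n(n+1)\gamma/\epsilon^2$, the rewards of every grid policy on these two distributions differ by at most $\epsilon$. Both exceptional probabilities are at most $\delta$ for some $\beta=O(\log(nd(1+\xi)/(\epsilon\delta)))$. By the two facts above, running the learned grid policy on rounded values has regret $O(\epsilon)$ on $D_x^{V^*}$ with probability $1-O(\delta)$. \qed

\section{Running Time}\label{app:time}

The usual hardness of learning pseudorandom functions \citep{GGM} applies to this model. Let $h_v:\{0,1\}^d\to\{0,1\}$ be a pseudorandom function with key $v\in\{0,1\}^d$, and extend $F(v,x)=(1+h_v(x))/4$ by \eqref{eq:extend}. The resulting $f$ is convex and Lipschitz. It can be evaluated in polynomial time, since only a vertex at $\ell_1$ distance less than $\frac12$ can contribute.

Take one buyer whose weight is always the same random key, and contexts that are uniform vertices. The optimal expected revenue is $\frac38\pm o(1)$. Against a truly random function, a learner with polynomially many samples earns at most $\frac14+o(1)$. The same bound therefore holds against $h_v$ for every polynomial-time learner, whose expected regret is at least $\frac18-o(1)$.

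\citet{HK} describe their method as efficient, on the grounds that their loss is convex. That loss is convex in the weight distribution, but in general not in the support vectors over which it is minimized. For example, with $f(v,x)=v$ and observed value $1$, the term $(\max\{c,v\}-1)^2$ has a concave kink at $v=c$ for $0<c<1$. The table in the introduction quotes their bounds as stated, and none of our proofs relies on them.

\end{document}
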